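\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Qb{\mathbf{Q}}
\def\Ex{\mathbf{E}}
\def\TT{\mathbb{T}}
\def\KK{\mathbb{K}}
\def\II{\mathbb{I}}
\def\JJ{\mathbb{J}}
\def\UU{\mathbb{U}}
\def\tr{\mathop{\rm tr}\nolimits}
\def\dtv{d_{\rm TV}}
\def\dd{{\rm d}}
\def\qed{\hfill$\square$}

\begin{document}
\title{On Unordered Observations of Markov Sequences\\ and the Method of Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what can be learned about a stationary Markov sequence when its
values are observed but their order is not. Suppose that the sequence is
ergodic in total variation, at an arbitrarily slow rate, that it has a
transition density differentiable in quadratic mean, and that the invariant
law is continuous in the parameter. We prove that the unordered sample is
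locally asymptotically normal and that its information matrix is that of the
optimal method of moments. The same is true if the order is lost only inside
each of $o(n)$ consecutive batches. If the regularity is locally uniform, the
matrix is non-degenerate and a $\sqrt n$-consistent estimator is available,
then a one-step moment estimator attains the bound. Next we consider sequences
with a common invariant law, square integrable transition densities and
maximal correlation less than one. We bound the total variation distance
between their unordered samples uniformly in the sample size and find the
Gaussian limit experiment. In particular, such sequences cannot be told apart
consistently. For a reversible sequence tested against independence, these two
conditions are also necessary.
\end{abstract}

\section{Introduction}

The subject of this paper is large-sample inference for a stationary Markov
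sequence $X^n=(X_0,X_1,\ldots,X_n)$ whose transition density
$\pi(\vartheta,x,y)$ depends on a parameter $\vartheta$ from an open set
$\Theta\subset R^d$. A typical model is the nonlinear autoregression
\begin{equation}
\label{ar}
X_j=S(\vartheta,X_{j-1})+\varepsilon_j,\qquad j=1,2,\ldots
\end{equation}
Kutoyants and Motrunich \cite{KM16} estimate $\vartheta$ in this model in
several steps. They start from a simple estimator, such as the estimator of
the method of moments (EMM), which is a function of an average
$n^{-1}\sum q(X_j)$. Then they correct it by the one-step device of Le Cam
\cite{LC56} and obtain the limit variance of the maximum likelihood estimator
(MLE). The correction needs the consecutive pairs $(X_{j-1},X_j)$. The EMM
needs only the {\it unordered sample}
$$
\UU_n=\sum_{j=1}^n\delta_{X_j},
$$
which for real observations is the vector of order statistics.

We ask where the loss of the EMM comes from. Is it caused by the use of
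moments, or is it the unavoidable price of ignoring the order? The same
question arises whenever the times of the observations are missing or are
recorded coarsely.

The answer is not evident. The statistic $\UU_n$ contains all spacings and all
$U$-statistics, and its likelihood is a sum over $n!$ orderings. It can be
much more informative than the moments. For instance, let $X_j=X_{j-1}$ with
probability $\vartheta$, and otherwise let $X_j$ be a fresh draw from a fixed
continuous law. No expectation $\Ex_\vartheta q(X_j)$ depends on $\vartheta$,
but the number of distinct values is a sufficient statistic.

We show that this cannot happen for a regular ergodic model with a transition
density. The results are the following.
\begin{itemize}
\item Under the conditions ${\cal R}$ below, which contain no rate of mixing
and no positivity or boundedness of the density, the unordered sample is
locally asymptotically normal (LAN). Its central sequence is a sample moment,
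and its information matrix $\II_\circ(\vartheta)$ is explicit. Nothing is
gained if the order is lost only inside each of $o(n)$ batches (Theorem
\ref{T1}).
\item Under locally uniform regularity and for non-degenerate $\II_\circ$, one
moment step makes any $\sqrt n$-consistent estimator based on $\UU_n$
efficient among all such estimators (Theorem \ref{T2}).
\item Let two sequences have the same invariant law, square integrable
transition densities with respect to it, and maximal correlations less than
one. Then the total variation distance between their unordered samples is at
most a constant times the $L^2$ distance between the densities, {\it for all}
$n$ (Theorem \ref{T3}). The limit experiment consists of one observation of a
Gaussian field with unknown covariance, and no consistent test exists (Theorem
\ref{T4}). For a reversible sequence tested against independence the
conditions are necessary (Theorem \ref{T5}).
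\end{itemize}

Let us describe the earlier work. The optimal choice of moments goes back to
Hansen \cite{H82}, and estimating functions of a single observation were
studied by Kessler \cite{K00}. These results compare moment estimators with
each other. Greenwood and Wefelmeyer \cite{GW95} proved the efficiency of
empirical means when the transition law is completely unknown. Kessler, Schick
and Wefelmeyer \cite{KSW01} treated a parametric model for the invariant law
alone. In both works the observations are ordered. Le Cam and Yang \cite{LY88}
gave general conditions for the preservation of LAN under loss of information;
our main task is to identify the information that remains. Algorithms for
learning a dynamics from unordered data were proposed in \cite{HS09} and
\cite{TZ17}.

The closest problem is that of the {\it broken sample} (DeGroot and Goel
\cite{DG80}), where one observes i.i.d. pairs with the pairing removed. Its
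likelihood is a permanent. Bai and Hsing \cite{BH05} analysed this likelihood
in $L^2$. Jiao, Wu and Xu \cite{JWX25} completed the proof that dependence can
be detected consistently if and only if the $\chi^2$-information is infinite
or the maximal correlation equals one. See also Han and Niles-Weed \cite{HN24}
for shuffled independent observations. Theorems \ref{T4} and \ref{T5} are the
counterpart of these results for a single Markov trajectory.

In our problem the likelihood is a sum over Hamiltonian paths, and its second
moment can be unbounded even for Gaussian autoregression (Example 2). We write
it as a scalar product of two matrix-valued permanents and compute their
second moments by counting cycles, as is done for broken samples. The algebraic
identity behind this factorization is known. It is the expansion in hook
representations used by Raz and Spieker \cite{RS95} in communication
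complexity.

We now introduce the information matrix. Denote by $\mu_\vartheta$ the
invariant law, by $\nu_\vartheta$ the law of $(X_0,X_1)$ and by
$P_\vartheta u(x)=\Ex_\vartheta(u(X_1)|X_0=x)$ the transition operator. Let
$\dot\ell_\vartheta(x,y)$ be the score of one transition and
$\II(\vartheta)=\Ex_\vartheta\dot\ell_\vartheta\dot\ell_\vartheta^\TT$ the
Fisher information. For a bounded function $u$ put
$$
D_\vartheta u(x,y)=u(y)-P_\vartheta u(x).
$$
The martingale with these increments is a sample moment, up to a bounded term:
\begin{equation}
\label{tel}
\sum_{j=1}^nD_\vartheta u(X_{j-1},X_j)=\sum_{j=1}^n(u-P_\vartheta u)(X_j)
+P_\vartheta u(X_n)-P_\vartheta u(X_0).
\end{equation}
Let ${\cal M}_\vartheta$ be the closure in $L^2(\nu_\vartheta)$ of the set of
all $D_\vartheta u$, and let $\ell^\circ_\vartheta$ be the componentwise
projection of $\dot\ell_\vartheta$ on ${\cal M}_\vartheta$. We define
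$\II_\circ(\vartheta)=\Ex_\vartheta\ell^\circ_\vartheta(\ell^\circ_\vartheta)^\TT$.
Equivalently, for $h\in R^d$,
\begin{equation}
\label{var}
h^\TT\II_\circ(\vartheta)h=\sup_u
\frac{\left(\Ex_\vartheta\, h^\TT\dot\ell_\vartheta(X_0,X_1)\,u(X_1)\right)^2}
{\Ex_\vartheta\left(u(X_1)-P_\vartheta u(X_0)\right)^2},
\end{equation}
with $0/0=0$. For $d=1$ the ratio is the usual inverse limit variance
associated with the moment equation $\sum_j(u-P_tu)(X_j)=0$.

Suppose that $P=P_\vartheta$ has norm less than one on the centered functions
in $L^2(\mu_\vartheta)$. The denominator in \eqref{var} is
$\langle u,(I-P^*P)u\rangle$, and therefore
\begin{equation}
\label{expl}
\II_\circ(\vartheta)=\left\langle a,(I-P^*P)^{-1}a^\TT\right\rangle,\qquad
a(y)=\Ex_\vartheta\big(\dot\ell_\vartheta(X_0,X_1)\,\big|\,X_1=y\big).
\end{equation}

\section{Main results}

The state space is a standard Borel space. We write
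$\dtv(\Pb,\Qb)=\sup_A|\Pb(A)-\Qb(A)|$. In Sections 2.1 and 2.2 the following
is assumed for all $\vartheta\in\Theta$.

{\it Conditions} ${\cal R}$.
\begin{enumerate}
\item {\it The sequence is stationary, has a transition density
$\pi(\vartheta,x,y)$ with respect to a fixed $\sigma$-finite measure $\lambda$,
and}
$$
\beta_k=\int\dtv\big(P_\vartheta^k(x,\cdot),\mu_\vartheta\big)\,
\mu_\vartheta(\dd x)\longrightarrow0 .
$$
\item {\it The map $\vartheta\mapsto\mu_\vartheta$ is continuous in total
variation. There is $\dot\ell_\vartheta\in L^2(\nu_\vartheta)$ such that, with
$\pi_\vartheta=\pi(\vartheta,x,y)$,}
\begin{equation}
\label{dqm}
\iint\left(\sqrt{\pi_{\vartheta+h}}-\sqrt{\pi_\vartheta}
-\tfrac12h^\TT\dot\ell_\vartheta\sqrt{\pi_\vartheta}\right)^2
\lambda(\dd y)\,\mu_\vartheta(\dd x)=o(|h|^2).
\end{equation}
\end{enumerate}

When $\vartheta$ is fixed we omit it from the notation. The first condition
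implies that $\nu$ has a density $p(x,y)$ with respect to $\mu\otimes\mu$.

Under these conditions the ordered sample is LAN (cf. Roussas \cite{R72}). That
is, for $h_n\to h$ the likelihood ratio $Z_n$ of
$\vartheta_n=\vartheta+h_n/\sqrt n$ to $\vartheta$ satisfies
\begin{equation}
\label{lan}
\ln Z_n=h^\TT\Delta_n-\tfrac12h^\TT\II h+o_P(1),\qquad
\Delta_n=\frac1{\sqrt n}\sum_{j=1}^n\dot\ell(X_{j-1},X_j)
\Longrightarrow{\cal N}(0,\II).
\end{equation}
We recall the argument. Put
$w_j=(\pi_{\vartheta_n}/\pi_\vartheta)^{1/2}(X_{j-1},X_j)-1$. By \eqref{dqm},
$2\sqrt n\,w_j-h^\TT\dot\ell(X_{j-1},X_j)\to0$ in $L^2$, and
$$
-2n\,\Ex(w_1|X_0)=n\int\left(\sqrt{\pi_{\vartheta_n}}-\sqrt{\pi_\vartheta}\right)^2\dd\lambda
\longrightarrow\tfrac14\Ex\big((h^\TT\dot\ell)^2\big|X_0\big)\quad\mbox{in }L^1 .
$$
Hence $\Ex(\dot\ell|X_0)=0$. The contribution of $X_0$ to $\ln Z_n$ is
$o_P(1)$, so $\ln Z_n=2\sum w_j-\sum w_j^2+o_P(1)$. Now \eqref{lan} follows
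from the ergodic theorem and from the central limit theorem for stationary
ergodic martingale differences \cite{B61}. By Le Cam's first lemma,
$\Ex Z_n\to1$ and the sequence $Z_n$ is uniformly integrable.

We shall use one more standard fact.

{\bf (U)} {\it If $M_n$ is a sum of $n$ stationary square integrable
martingale differences, then the sequence $M_n^2/n$ is uniformly integrable.}

To see this, split each difference into a bounded martingale difference and
one of small variance. The sum of the bounded parts has fourth moment $O(n^2)$
by Burkholder's inequality.

\subsection{Case of close parameters: the lower bound}

For each $n$ let the set $\{1,\ldots,n\}$ be divided into $o(n)$ non-random
intervals, called {\it batches}. Their lengths are arbitrary. Let
${\cal U}_n$ be any $\sigma$-field which contains $\sigma(\UU_n)$ and is
contained in the $\sigma$-field generated by $X_0$ and the unordered samples
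of all the batches. The basic case is ${\cal U}_n=\sigma(\UU_n)$. Batches of
length one are allowed, so ${\cal U}_n$ may also contain an ordered learning
interval $X_0,\ldots,X_N$ with $N=o(n)$.

\begin{theorem}
\label{T1}
Let the conditions ${\cal R}$ hold and let $h_n\to h$. Then the likelihood
ratio $Z_n^\circ$ of the restrictions of $\Pb_{\vartheta+h_n/\sqrt n}$ and
$\Pb_\vartheta$ to ${\cal U}_n$ satisfies, under $\Pb_\vartheta$,
$$
\ln Z_n^\circ=h^\TT\Delta_n^\circ-\tfrac12h^\TT\II_\circ(\vartheta)h+o_P(1),
$$
where, for some non-random bounded functions $q_n$,
\begin{align*}
\Delta_n^\circ=\frac1{\sqrt n}\sum_{j=1}^nq_n(X_j)
=\frac1{\sqrt n}\sum_{j=1}^n\ell^\circ_\vartheta(X_{j-1},X_j)+o_P(1)
\Longrightarrow{\cal N}\left(0,\II_\circ(\vartheta)\right).
\end{align*}
If $\II_\circ(\vartheta)$ is non-degenerate, then for all
${\cal U}_n$-measurable estimators $\bar\vartheta_n$ and every symmetric loss
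function $W\geq0$ with convex sublevel sets,
\begin{equation}
\label{lb}
\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|t-\vartheta|\leq c/\sqrt n}
\Ex_tW\left(\sqrt n(\bar\vartheta_n-t)\right)\geq
\Ex W\left(\II_\circ(\vartheta)^{-1/2}\zeta\right),
\end{equation}
where $\zeta$ is a standard Gaussian vector.
\end{theorem}

{\bf Proof.} Call $f\in L^2(\nu)$ {\it doubly centered} if
$$
\Ex\left(f(X_0,X_1)|X_0\right)=\Ex\left(f(X_0,X_1)|X_1\right)=0 .
$$
The function $f=h^\TT(\dot\ell-\ell^\circ)$ is of this kind. Indeed, its first
conditional expectation vanishes, and then $\Ex f\,u(X_1)=\Ex f\,Du=0$ for all
bounded $u$. We show in three lemmas that for every doubly centered $f$ the
sum
$$
F_n=\sum_{j=1}^nf(X_{j-1},X_j),
$$
divided by $\sqrt n$, is asymptotically independent of ${\cal U}_n$. Below
$\|f\|$ is the norm in $L^2(\nu)$.

The first lemma concerns independent pairs $e_i=(x_i,y_i)$ with law $\nu$. Let
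${\cal B}_m$ be the $\sigma$-field generated by $\sum_{i\leq m}\delta_{x_i}$
and $\sum_{i\leq m}\delta_{y_i}$. Put
$$
R_m=\Ex\Big(\sum_{i=1}^mf(e_i)\,\Big|\,{\cal B}_m\Big),\qquad r_m=\Ex R_m^2 .
$$

\begin{lemma}
\label{L1}
If $f$ is doubly centered, then $r_m/m\to0$.
\end{lemma}

{\bf Proof.} Take a version of $R_m$ which is symmetric separately in the
$x_i$ and in the $y_i$. Let $\psi_{m,s}$, $1\leq s\leq m$, be the kernels of
its Hoeffding decomposition, and write
$\psi_m=\psi_{m,1}=\Ex(R_m|e_1=\cdot)$. Then
\begin{equation}
\label{hoef}
\sum_{s=1}^m\binom ms\|\psi_{m,s}\|^2=r_m\leq m\|f\|^2,\qquad
r_m=m\langle\psi_m,f\rangle .
\end{equation}
The sequence $\psi_m$ is bounded in $L^2(\nu)$. So it suffices to prove that
each of its weak limit points $\psi$ is zero.

For bounded $u$ the sum $\sum_iu(x_i)$ is ${\cal B}_m$-measurable and
orthogonal to $\sum_if(e_i)$. Hence it is orthogonal to $R_m$. The same is
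true of $\sum_iu(y_i)$. Thus $\psi_m$ and $\psi$ are doubly centered.

Fix $k$. The variable $\Ex(R_m|e_1,\ldots,e_k)$ is ${\cal B}_k$-measurable. By
\eqref{hoef} it differs from $\sum_{i\leq k}\psi_m(e_i)$ by $O(m^{-1/2})$ in
$L^2$. A closed subspace is weakly closed, so $\sum_{i\leq k}\psi(e_i)$ is
a.s. equal to a ${\cal B}_k$-measurable function. A cyclic shift of the $x_i$
preserves this function and the measure $\mu^{\otimes2k}$. Consequently, with
$x_{k+1}=x_1$,
\begin{equation}
\label{cyc}
\sum_{i=1}^k\left[\psi(x_i,y_i)-\psi(x_{i+1},y_i)\right]=0
\end{equation}
for $\mu^{\otimes2k}$-almost all points at which
$\prod_ip(x_i,y_i)p(x_{i+1},y_i)>0$.

Now consider the stationary walk $x_1,y_1,x_2,y_2,\ldots$ which moves
alternately forward and backward in time. Namely, $x_1$ has law $\mu$, the
point $y_i$ is drawn from $p(x_i,y)\mu(\dd y)$, and $x_{i+1}$ is drawn from
$p(x,y_i)\mu(\dd x)$. Let $M_k$ be the sum in \eqref{cyc} along this walk,
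which is no longer closed. Since $\psi$ is doubly centered, $M_k$ is a
martingale with stationary increments, and $\Ex M_k^2=2k\|\psi\|^2$.

Let $p_k(x,x')$ be the density of $(x_1,x_{k+1})$ with respect to
$\mu\otimes\mu$. If $p_k(x,x')p_l(x,x')>0$, take two independent bridges of
the walk from $x$ to $x'$, of lengths $k$ and $l$, with sums $M_k$ and $M_l'$.
The first bridge followed by the reversed second one is a closed walk, and its
sum is $M_k-M_l'$. The laws of the bridges are absolutely continuous with
respect to products of $\mu$. By \eqref{cyc} and Fubini's theorem,
$M_k=M_l'$ a.s. for almost all such $(x,x')$. Two independent variables which
are equal are constant. Therefore there is one finite measurable function
$\Phi$, the same for all $k$, with
$$
M_k=\Phi(x_1,x_{k+1})\qquad\mbox{a.s.}
$$
We have $p_k(x,x')=\int p(x,y)\Pi_k(x',\dd y)$, where $\Pi_k$ is a Markov kernel
preserving $\mu$. Jensen's inequality gives
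$\iint(p_k-K)_+\leq\iint(p-K)_+$ for every $K$. Hence
$$
\Pb(|M_k|>c)\leq K\,(\mu\otimes\mu)\{|\Phi|>c\}+\iint(p-K)_+\,\dd\mu\,\dd\mu ,
$$
and the sequence $M_k$ is tight. By (U), $2\|\psi\|^2=\Ex M_k^2/k\to0$. \qed

Let ${\cal S}_n=\sigma(X_0,X_n,\UU_n)$.

\begin{lemma}
\label{L2}
If $f$ is doubly centered, then
$\epsilon_n=n^{-1}\Ex\big[\Ex(F_n|{\cal S}_n)^2\big]\to0$.
\end{lemma}

{\bf Proof.} By (U) it is enough to show that
$\Ex|\Ex(F_n|{\cal S}_n)|=o(\sqrt n)$. We cut the trajectory into $m$ pieces,
place them side by side and shuffle each cross-section.

Fix $m,k\geq1$ and put $T=[n/m]-k$. The pieces are
$$
X_t^i=X_{(i-1)(T+k)+t},\qquad 0\leq t\leq T,\quad 1\leq i\leq m .
$$
Let $\tau_0,\ldots,\tau_T$ be independent uniform permutations of
$\{1,\ldots,m\}$, independent of the sequence. Define $Y=(Y_t^i)$ by
$Y_t^{\tau_t(i)}=X_t^i$, and put
$$
{\cal G}=\sigma(Y,\tau_0,\tau_T),\qquad
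f_t=\sum_{i=1}^mf(X_{t-1}^i,X_t^i),\qquad F'=\sum_{t=1}^{T-k}f_t .
$$
The number of terms in $F_n-F'$ is bounded in $n$.

The end points of all pieces are ${\cal G}$-measurable. Given these points,
the observations outside the pieces are independent of the pieces and of the
permutations. These outside observations and ${\cal G}$ together determine
$X_0$, $X_n$ and $\UU_n$. Therefore
\begin{equation}
\label{sup}
\Ex|\Ex(F'|{\cal S}_n)|\leq\Ex|\Ex(F'|{\cal G})|
=\sup_{|\phi|\leq1}\Ex\left[\phi(Y,\tau_0,\tau_T)F'\right].
\end{equation}
We change the underlying law twice. Under all the laws considered,
$\Ex F'^2\leq n\|f\|^2$. By the Cauchy--Schwarz inequality, a change of size
$\delta$ in total variation alters the right side of \eqref{sup} by at most
$2\|f\|\sqrt{n\delta}$.

First we make the $m$ pieces independent. This costs $\delta\leq m\beta_k$.
The joint density of $Y$ and the permutations is now proportional to
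$$
\prod_{t=1}^T\prod_{i=1}^mp\big(Y_{t-1}^i,Y_t^{\sigma_t(i)}\big),\qquad
\sigma_t=\tau_t\tau_{t-1}^{-1}.
$$
So, given $Y$, the permutations $\tau_0,\sigma_1,\ldots,\sigma_T$ are
independent, and the law of $\sigma_t$ depends only on $(Y_{t-1},Y_t)$. This
law contains the uniform law with the weight
$$
\alpha_t=m!\,\min_\sigma\Pb(\sigma_t=\sigma|Y).
$$
The weight $\alpha_t$ is a function of $(X_{t-1}^i,X_t^i)_{i\leq m}$, so the
sequence $\alpha_t$ is stationary and ergodic. It is positive if
$p(X_{t-1}^i,X_t^{i'})>0$ for all $i,i'$. This event has positive probability,
because two applications of Jensen's inequality give
$$
\mu^{\otimes2m}\left\{p(x_i,y_{i'})>0\mbox{ for all }i,i'\right\}\geq
\big((\mu\otimes\mu)\{p>0\}\big)^{m^2}>0 .
$$
Thus $\eta_k=\Ex\prod_{t=1}^k(1-\alpha_t)\to0$ as $k\to\infty$, for fixed $m$.

A product of independent random permutations is uniform as soon as one factor
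is uniform. Also $\tau_T=\sigma_T\cdots\sigma_{T-k+1}\tau_{T-k}$, and $F'$ is
a function of $Y,\sigma_1,\ldots,\sigma_{T-k}$. Hence in \eqref{sup} we can
replace $\tau_T$ by an independent uniform permutation. This second change
costs $\delta\leq\eta_k$.

After the two changes the supremum equals $\Ex|\Ex(F'|Y)|$, and
$$
\Ex(F'|Y)=\sum_{t=1}^{T-k}\Ex(f_t|Y_{t-1},Y_t).
$$
The $t$-th term is the function $R_m$ of the $m$ independent pairs
$(X_{t-1}^i,X_t^i)$. Its conditional mean given the past of the pieces is a
symmetric function of $(X_{t-1}^i)_{i\leq m}$. It therefore equals the
conditional mean of $f_t$ given $\sum_i\delta_{X_{t-1}^i}$, which is zero. So
the terms are orthogonal, and the sum has second moment at most $nr_m/m$. We
have proved that
$$
\limsup_{n\to\infty}\frac{\Ex|\Ex(F_n|{\cal S}_n)|}{\sqrt n}\leq
\sqrt{\frac{r_m}m}+2\|f\|\left(\sqrt{m\beta_k}+\sqrt{\eta_k}\right).
$$
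Let $k\to\infty$, then let $m\to\infty$ and apply Lemma \ref{L1}. \qed

Let $d_{\rm BL}$ be the bounded Lipschitz distance between laws on the line.

\begin{lemma}
\label{L3}
If $f$ is doubly centered, then
$$
\Ex\,d_{\rm BL}\Big({\cal L}\big(F_n/\sqrt n\,\big|\,{\cal U}_n\big),\,
{\cal N}(0,\|f\|^2)\Big)\longrightarrow0 .
$$
\end{lemma}

{\bf Proof.} Fix $b$ and consider the blocks $\{(i-1)b+1,\ldots,ib\}$,
$i\leq n/b$. Call a block {\it good} if it lies inside one batch. All but
$o(n)$ blocks are good. Let $F^{(i)}$ and ${\cal S}^{(i)}$ be the shifts of
$F_b$ and ${\cal S}_b$ to the $i$-th block. Put
$$
\xi_i=F^{(i)}-\Ex(F^{(i)}|{\cal S}^{(i)}),\qquad
\Xi_n=\sum_{i\ {\rm good}}\xi_i .
$$
The variables $\Ex(F^{(i)}|{\cal S}^{(i)})$ are martingale differences,
because ${\cal S}^{(i)}$ contains $X_{(i-1)b}$. Hence
\begin{equation}
\label{appr}
\Ex(F_n-\Xi_n)^2\leq n\epsilon_b+o(n).
\end{equation}
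Let ${\cal G}_n$ be generated by the ${\cal S}^{(i)}$ of the good blocks and
by all observations outside these blocks. Then
${\cal U}_n\subset{\cal G}_n$. By the Markov property the good blocks are
independent given ${\cal G}_n$, and each has its conditional law given
${\cal S}^{(i)}$. By the ergodic theorem,
$$
\frac1n\sum_{i\ {\rm good}}\Ex(\xi_i^2|{\cal G}_n)\longrightarrow
\|f\|^2-\epsilon_b\qquad\mbox{in }L^1 .
$$
For each $c>0$ the conditional Lindeberg sum has expectation at most
$\Ex(\xi_1^2;|\xi_1|>c\sqrt n)\to0$. Lindeberg's theorem, applied along a.s.
convergent subsequences, shows that
${\cal L}(\Xi_n/\sqrt n\,|{\cal G}_n)$ converges weakly, in probability, to
${\cal N}(0,\|f\|^2-\epsilon_b)$. By the convexity of $d_{\rm BL}$ the same
holds given ${\cal U}_n$. It remains to use \eqref{appr}, let $b\to\infty$ and
apply Lemma \ref{L2}. \qed

We finish the proof of the theorem. Choose bounded $u_n$ with
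$Du_n\to\ell^\circ$ in $L^2(\nu)$ and $\sup|u_n|=o(\sqrt n)$, and put
$q_n=u_n-Pu_n$. The assertions about $\Delta_n^\circ$ follow from \eqref{tel}
and the martingale central limit theorem. With
$f=h^\TT(\dot\ell-\ell^\circ)$, the expansion \eqref{lan} becomes
$$
\ln Z_n=A_n+F_n/\sqrt n+o_P(1),\qquad
A_n=h^\TT\Delta_n^\circ-\tfrac12h^\TT\II h .
$$
Here $A_n$ is tight and ${\cal U}_n$-measurable. The functions
$z\mapsto\min(e^{a+z},K)$ are bounded and Lipschitz uniformly in $a$. So Lemma
\ref{L3} gives
$$
\Ex\big(\min(Z_n,K)\big|{\cal U}_n\big)=
\int\min\big(e^{A_n+\|f\|z},K\big)\varphi(z)\,\dd z+o_P(1),
$$
where $\varphi$ is the standard normal density. Let $K\to\infty$. The uniform
integrability of $Z_n$ yields
$$
\Ex(Z_n|{\cal U}_n)=\exp\left(A_n+\tfrac12\|f\|^2\right)+o_P(1),\qquad
\|f\|^2=h^\TT(\II-\II_\circ)h .
$$
The difference $Z_n^\circ-\Ex(Z_n|{\cal U}_n)$ is non-negative, and its mean
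is at most $1-\Ex Z_n\to0$. This proves LAN. The inequality \eqref{lb} is the
H\'ajek--Le Cam bound, which holds for every LAN family with a non-degenerate
information matrix (see \cite{IH81}, \cite{V98}). \qed

\subsection{Case of close parameters: the one-step EMM}

To attain \eqref{lb} at all points with one estimator, we require the
regularity to be locally uniform.

{\it Condition} ${\cal R}'$. {\it On each compact $\KK\subset\Theta$ the
relation \eqref{dqm} is uniform and $\II(\vartheta)$ is bounded. The vector
measure $\dot\ell_\vartheta\,\nu_\vartheta$ is continuous in $\vartheta$ in
total variation.}

Let $\omega_\KK(\delta)$ be the supremum, over $\vartheta\in\KK$ and
$0<|h|\leq\delta$, of
\begin{align*}
&\|\nu_{\vartheta+h}-\nu_\vartheta\|_{\rm var}
+\|\dot\ell_{\vartheta+h}\nu_{\vartheta+h}-\dot\ell_\vartheta\nu_\vartheta\|_{\rm var}\\
&\qquad+\iint\left(|\pi_{\vartheta+h}-\pi_\vartheta|
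+\frac{|\pi_{\vartheta+h}-\pi_\vartheta-h^\TT\dot\ell_\vartheta\pi_\vartheta|}{|h|}\right)
\dd\lambda\,\dd\mu_\vartheta .
\end{align*}
Then $\omega_\KK(\delta)\to0$ as $\delta\to0$. For the first two terms this is
uniform continuity. For the integral it follows from \eqref{dqm} and the
Cauchy--Schwarz inequality. Exhausting $\Theta$ by compacts, we can fix
$c_n\to\infty$ such that $c_n=o(\sqrt n)$ and
$c_n^2\,\omega_\KK(n^{-1/4})\to0$ for every $\KK$.

For $t\in\Theta$ choose a vector function $u_{t,n}$ whose $i$-th component
maximizes, up to $1/n$, the functional
$$
\Psi_t^i(u)=2\,\Ex_t\,\dot\ell_t^{\,i}(X_0,X_1)\,u(X_1)-\Ex_t(D_tu)^2
$$
over the functions with $|u|\leq c_n$. Put
$$
q_{t,n}=u_{t,n}-P_tu_{t,n},\qquad
\JJ_{t,n}=\Ex_t\,u_{t,n}(X_1)\,\dot\ell_t(X_0,X_1)^\TT .
$$
Let $\bar\vartheta_n$ be a preliminary estimator based on $\UU_n$, for example
an EMM. Following Le Cam, we round it to a nearest point of
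$\Theta\cap n^{-1/2}\mathbb{Z}^d$. The {\it one-step EMM} is
\begin{equation}
\label{os}
\vartheta_n^\star=\bar\vartheta_n+\JJ_{\bar\vartheta_n,n}^{-1}\,
\frac1n\sum_{j=1}^nq_{\bar\vartheta_n,n}(X_j).
\end{equation}
If the matrix is singular, we put $\vartheta_n^\star=\bar\vartheta_n$. This
estimator is again a function of $\UU_n$.

\begin{theorem}
\label{T2}
Let the conditions ${\cal R}$ and ${\cal R}'$ hold. At every point $\vartheta$
where $\II_\circ(\vartheta)$ is non-degenerate and
$\sqrt n(\bar\vartheta_n-\vartheta)$ is tight,
$$
\sqrt n(\vartheta_n^\star-\vartheta)=\II_\circ(\vartheta)^{-1}\Delta_n^\circ+o_P(1)
\Longrightarrow{\cal N}\left(0,\II_\circ(\vartheta)^{-1}\right),
$$
and $\vartheta_n^\star$ gives equality in \eqref{lb} for bounded continuous
$W$.
\end{theorem}

{\bf Proof.} With probability close to one, $\bar\vartheta_n$ belongs to a
non-random set of bounded cardinality in an $O(n^{-1/2})$ neighborhood of
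$\vartheta$. So it is enough to prove the expansion with $\bar\vartheta_n$
replaced by an arbitrary non-random sequence $t_n=\vartheta+O(n^{-1/2})$.
Write $u_n=u_{t_n,n}$.

By the choice of $c_n$, we have $\Psi^i_{t_n}(u)-\Psi^i_\vartheta(u)\to0$
uniformly over $|u|\leq c_n$. Moreover,
$$
\Psi_\vartheta^i(u)=\|\ell_\vartheta^{\circ,i}\|^2
-\|\ell_\vartheta^{\circ,i}-D_\vartheta u\|^2 .
$$
Since $c_n\to\infty$, it follows that $D_\vartheta u_n\to\ell_\vartheta^\circ$
in $L^2(\nu_\vartheta)$. Consequently
$\JJ_{t_n,n}=\Ex_\vartheta D_\vartheta u_n\,\dot\ell_\vartheta^\TT+o(1)\to\II_\circ(\vartheta)$.
By \eqref{tel},
$$
\frac1{\sqrt n}\sum_{j=1}^nq_{t_n,n}(X_j)=\Delta_n^\circ
-\frac1{\sqrt n}\sum_{j=1}^n(P_{t_n}-P_\vartheta)u_n(X_{j-1})+o_P(1).
$$
Up to errors $o(n^{-1/2})$ in $L^1(\mu_\vartheta)$, the function
$(P_{t_n}-P_\vartheta)u_n(x)$ equals
$$
\Ex_\vartheta\big(D_\vartheta u_n\,\dot\ell_\vartheta^\TT\big|X_0=x\big)(t_n-\vartheta),
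\quad\mbox{and hence}\quad
\Ex_\vartheta\big(\ell_\vartheta^\circ\,\dot\ell_\vartheta^\TT\big|X_0=x\big)(t_n-\vartheta).
$$
By the ergodic theorem, the last normalized sum is therefore
$\II_\circ(\vartheta)\sqrt n(t_n-\vartheta)+o_P(1)$. Substitution in
\eqref{os} gives the expansion. By \eqref{lan} and Le Cam's third lemma,
$\sqrt n(\vartheta_n^\star-\vartheta_n)$ has the same limit law under
$\Pb_{\vartheta_n}$ for all $\vartheta_n=\vartheta+O(n^{-1/2})$. This gives
equality in \eqref{lb}. \qed

\subsection{Case of a common invariant law}

If a parameter does not change the invariant law, the means of the sample
moments say nothing about it. Theorem \ref{T1} concerns only the scale
$n^{-1/2}$, so it does not exclude estimation of such a parameter at a slower
rate. We now study this question. No parametrization and no conditions
${\cal R}$ are needed.

Fix a probability measure $\mu$, and let $H$ be the space of centered
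functions in $L^2(\mu)$. Let $p(x,y)$ be a transition density with respect to
$\mu$ which leaves $\mu$ invariant. In this section $P$ denotes the transition
operator {\it restricted to} $H$. Its norm $\|P\|$ is the maximal correlation
of $X_0$ and $X_1$. Its Hilbert--Schmidt norm is $\|p-1\|_2$, where
$\|\cdot\|_2$ is the norm in $L^2(\mu\otimes\mu)$. Put
$$
{\cal P}(r,B)=\{p:\ \|P\|\leq r,\ \|p-1\|_2\leq B\},\qquad
{\cal P}=\bigcup_{r<1,\ B<\infty}{\cal P}(r,B).
$$
Let $\Qb_p^n$ be the law of $\UU_n$ for the stationary sequence with density
$p$. The choice $p=1$ corresponds to independent observations.

\begin{theorem}
\label{T3}
If $p,\tilde p\in{\cal P}(r,B)$ and $r<1$, then for all $n\geq1$
$$
\dtv\left(\Qb_p^n,\Qb_{\tilde p}^n\right)\leq
\frac{2(1+B)}{1-r^2}\exp\left(\frac{2B^2}{1-r^2}\right)\|p-\tilde p\|_2 .
$$
\end{theorem}

{\bf Proof.} {\it Factorization of the likelihood.} Let $n=2N$ or $n=2N-1$,
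and put $x_i=X_{2i-1}$, $y_i=X_{2i}$, $i\leq N$. If $n$ is odd, we take
instead for $y_N$ an independent variable with law $\mu$. Put $N'=N$ for even
$n$ and $N'=N-1$ for odd $n$.

Shuffle $x_1,\ldots,x_N$ uniformly, and independently shuffle
$y_1,\ldots,y_{N-1}$. The sample $\UU_n$ is a function of the shuffled vector.
So it suffices to bound $\frac12\|V_p-V_{\tilde p}\|_1$, where $V_p$ is the
density of this vector with respect to $\mu^{\otimes2N}$.

An ordering of the points is described by two permutations
$\sigma,\tau$ of $\{1,\ldots,N\}$. Here $x_{\sigma(i)}$ precedes $y_i$ and
$x_{\tau(i)}$ follows $y_i$, with the convention that $x_{\tau(N)}$ is the
first point. A pair $(\sigma,\tau)$ comes from an ordering if and only if
$\sigma^{-1}\tau$ is a single cycle. Thus
$$
V_p=\frac1{N!\,(N-1)!}\sum_{\sigma^{-1}\tau\ {\rm a\ single\ cycle}}
w_p(\sigma)\,w'_p(\tau),
$$
where
$$
w_p(\sigma)=\prod_{i\leq N'}p(x_{\sigma(i)},y_i),\qquad
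w'_p(\tau)=\prod_{i<N}p(y_i,x_{\tau(i)}).
$$
Let $\rho(\kappa)$ be the orthogonal operator by which a permutation $\kappa$
acts on the vectors in $R^N$ with zero sum. If $|c|$ denotes the length of a
cycle $c$ of $\kappa$, then
$$
\det(I-z\rho(\kappa))=\frac1{1-z}\prod_c\big(1-z^{|c|}\big).
$$
At $z=1$ this polynomial equals $N$ if $\kappa$ is a single cycle, and zero
otherwise.

Let $\Lambda(\kappa)=\bigoplus_{k=0}^{N-1}\wedge^k\rho(\kappa)$ be the direct
sum of the exterior powers. Let $\Gamma$ multiply the $k$-th summand by
$(-1)^k$. The identity $\det(I+zM)=\sum_kz^k\tr\wedge^kM$ gives
\begin{align}
\det(I-\rho(\sigma^{-1}\tau))&=\tr\big(\Lambda(\sigma)^\TT\Gamma\Lambda(\tau)\big),\nonumber\\
\det(I+\rho(\sigma^{-1}\tau))&=\tr\big(\Lambda(\sigma)^\TT\Lambda(\tau)\big).
\label{plus}
\end{align}
The first equality shows that $V_p=\tr(K_p^\TT\Gamma K'_p)$, where
$$
K_p=\frac1{N!}\sum_\sigma w_p(\sigma)\Lambda(\sigma),\qquad
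K'_p=\frac1{N!}\sum_\tau w'_p(\tau)\Lambda(\tau).
$$
For matrix functions of $(x,y)$ we use the scalar product
$\langle K,\tilde K\rangle=\int\tr(K^\TT\tilde K)\,\dd\mu^{\otimes2N}$. Since
$\Gamma$ is orthogonal, the Cauchy--Schwarz inequality yields
\begin{equation}
\label{cs}
\|V_p-V_{\tilde p}\|_1\leq\|K_p-K_{\tilde p}\|\,\|K'_p\|
+\|K_{\tilde p}\|\,\|K'_p-K'_{\tilde p}\| .
\end{equation}
The matrix $K'_p$ is the matrix $K$ of the transposed density, with $N'=N-1$.
The transposed density also belongs to ${\cal P}(r,B)$. So we only have to
study $K$, for the two values of $N'$.

{\it The scalar products.} The integral of
$w_p(\sigma)w_{\tilde p}(\tilde\sigma)$ is a product over the cycles of
$\kappa=\sigma^{-1}\tilde\sigma$. A cycle of length $k$ gives a closed chain
of $2k$ kernels, and its integral is
$$
t_k=1+\tr(P^*\tilde P)^k .
$$
The term $1$ comes from the constant functions. There is one exception. If
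$N'=N-1$, the cycle containing $N$ gives an open chain. Its integral is $1$,
because each kernel integrates to one in each variable. By \eqref{plus},
$$
\langle K_p,K_{\tilde p}\rangle=\frac1{2\,N!}\sum_\kappa\prod_c
\big(1-(-1)^{|c|}\big)\,t_{|c|},
$$
with $t_{|c|}$ replaced by $1$ for the exceptional cycle. The exponential
formula for permutations gives
$$
\sum_{M\geq0}\frac{z^M}{M!}\sum_{\kappa\in{\mathfrak S}_M}\prod_c
\big(1-(-1)^{|c|}\big)t_{|c|}
=\exp\Big(2\sum_{k\ {\rm odd}}\frac{t_kz^k}k\Big)=\frac{1+z}{1-z}\,e^{\chi(z)},
$$
where
$$
\chi(z)=2\sum_{k\ {\rm odd}}\frac{z^k}k\tr(P^*\tilde P)^k,\qquad
e^{\chi(z)}=\sum_{j\geq0}\phi_jz^j .
$$
If $N'=N$, we take one half of the coefficient of $z^N$ and obtain
\begin{equation}
\label{sp1}
\langle K_p,K_{\tilde p}\rangle=\sum_{j<N}\phi_j+\tfrac12\phi_N .
\end{equation}
If $N'=N-1$, the exceptional cycle must have an odd length $l$, and it can be
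chosen in $(N-1)!/(N-l)!$ ways. Summation over $l$ multiplies the generating
function by $z/(1-z^2)$. So we take $1/N$ times the coefficient of $z^N$ in
$z(1-z)^{-2}e^{\chi(z)}$ and obtain
\begin{equation}
\label{sp2}
\langle K_p,K_{\tilde p}\rangle=\sum_{j<N}\Big(1-\frac jN\Big)\phi_j .
\end{equation}
In both formulas the weights of the $\phi_j$ lie in $[0,1]$ and do not depend
on the densities.

{\it The estimates.} Put $\delta=\|p-\tilde p\|_2$ and
$p_s=p+s(\tilde p-p)$, $0\leq s\leq1$. The class ${\cal P}(r,B)$ is convex, so
it contains $p_s$. Form the series $\chi$ for the pair $(p_s,p_t)$. In the
trace of a product of $2k$ operators we bound two factors in the
Hilbert--Schmidt norm and the others in the operator norm. Then
$\tr(P_s^*P_t)^k$, its derivative in $s$ or in $t$, and its mixed derivative
are bounded in absolute value, respectively, by
$$
B^2r^{2k-2},\qquad k\delta Br^{2k-2},\qquad k^2\delta^2r^{2k-2}.
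$$
Let $|\cdot|_*$ be the sum of the absolute values of the coefficients of a
power series. This norm is submultiplicative, and
$$
|\chi|_*\leq\frac{2B^2}{1-r^2},\qquad
|\partial_s\chi|_*,\ |\partial_t\chi|_*\leq\frac{2\delta B}{1-r^2},\qquad
|\partial_s\partial_t\chi|_*\leq\frac{2\delta^2}{(1-r^2)^2}.
$$
Put $A=\exp(2B^2/(1-r^2))$. From \eqref{sp1} and \eqref{sp2} we get
$\|K_{p_s}\|^2\leq A$. Since
$\partial_s\partial_te^\chi=e^\chi(\partial_s\chi\,\partial_t\chi+\partial_s\partial_t\chi)$,
we also get
$$
\|K_p-K_{\tilde p}\|^2=\int_0^1\!\!\int_0^1\partial_s\partial_t
\langle K_{p_s},K_{p_t}\rangle\,\dd s\,\dd t\leq
A\,\frac{(4B^2+2)\,\delta^2}{(1-r^2)^2}.
$$
Substitute these bounds in \eqref{cs} and use $\sqrt{4B^2+2}\leq2(1+B)$. \qed

Because this bound is uniform in $n$, the asymptotics of the likelihood can be
reduced to the case of a finite state space. For $u\in H$ put
$G_n(u)=n^{-1/2}\sum_{j=1}^nu(X_j)$. For $p\in{\cal P}(r,B)$ the limit
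covariance operator of $G_n$ is
\begin{align*}
C_p&=(I-P)^{-1}+(I-P^*)^{-1}-I\\
&=(I-P^*)^{-1}(I-P^*P)(I-P)^{-1}.
\end{align*}
The first form shows that $C_p-I$ is a Hilbert--Schmidt operator and that
$\|C_p\|\leq\frac{1+r}{1-r}$. The second shows that
$C_p\geq\frac{1-r}{1+r}\,I$. Let $\gamma_p$ be the law of the centered
Gaussian field $(G(u),u\in H)$ with covariance operator $C_p$. Note that
$C_1=I$.

We use the Feldman--H\'ajek theorem (see \cite{Bo98}) in the following form.
Let $C$ be a bounded positive operator with a bounded inverse. The centered
Gaussian law with covariance $C$ is equivalent to $\gamma_1$ if $C-I$ is
Hilbert--Schmidt, and is singular to $\gamma_1$ otherwise. Hence we can put
$$
L_n(p)=\frac{\dd\Qb_p^n}{\dd\Qb_1^n},\qquad
L(p)=\frac{\dd\gamma_p}{\dd\gamma_1}>0 .
$$

\begin{theorem}
\label{T4}
The finite-dimensional distributions of $(L_n(p),G_n(u))$, $p\in{\cal P}$,
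$u\in H$, under $\Qb_1^n$ converge to those of $(L(p),G(u))$ under
$\gamma_1$. For all $p,\tilde p\in{\cal P}$ the sequences $\Qb_p^n$ and
$\Qb_{\tilde p}^n$ are mutually contiguous, and
$$
\lim_{n\to\infty}\dtv\left(\Qb_p^n,\Qb_{\tilde p}^n\right)
=\dtv\left(\gamma_p,\gamma_{\tilde p}\right)<1 .
$$
\end{theorem}

{\bf Proof.} Take a refining sequence of finite partitions which generates the
Borel $\sigma$-field, and discard the cells of measure zero. Let $\bar p_k$ be
the average of $p$ over the products of cells of the $k$-th partition, and put
$$
p^{(k)}=\left(1-k^{-1}\right)\bar p_k+k^{-1}.
$$
If $p\in{\cal P}(r,B)$, then $p^{(k)}\in{\cal P}(r,B)$. By martingale
convergence $\|p^{(k)}-p\|_2\to0$, so Theorem \ref{T3} gives
\begin{equation}
\label{a1}
\lim_{k\to\infty}\sup_n\Ex\big|L_n(p^{(k)})-L_n(p)\big|=0 .
\end{equation}
By the resolvent identity, $C_{p^{(k)}}-C_p\to0$ in the Hilbert--Schmidt norm.
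The Kullback--Leibler divergence of $\gamma_{p^{(k)}}$ from $\gamma_p$ is
$\frac12\sum_i(v_i-1-\ln v_i)$, where the $v_i$ are the eigenvalues of
$C_p^{-1/2}C_{p^{(k)}}C_p^{-1/2}$. It tends to zero, and Pinsker's inequality
gives
\begin{equation}
\label{a2}
\lim_{k\to\infty}\Ex\big|L(p^{(k)})-L(p)\big|=0 .
\end{equation}

Fix $k$, and let $s$ be the number of cells. Under $p^{(k)}$ the cells visited
form a finite Markov chain with positive transition probabilities. The
likelihood ratio of the ordered sample depends only on these cells. Hence
$L_n(p^{(k)})$ is the ratio of the probabilities of the observed cell counts
under $p^{(k)}$ and under $1$.

We apply the local limit theorem of Kolmogorov \cite{Ko49}. It states that for
a chain with $s$ states and positive transition probabilities, the
probabilities of the first $s-1$ counts, multiplied by $n^{(s-1)/2}$, are
uniformly approximated by the limiting non-degenerate normal density of the
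centered and normalized counts. So $L_n(p^{(k)})$ equals, up to $o_P(1)$, the
ratio of two normal densities evaluated at the normalized counts. The operator
$C_{p^{(k)}}$ preserves the step functions of the partition and is the
identity on their orthogonal complement. Therefore the same ratio, evaluated
at $G$, is $L(p^{(k)})$.

The central limit theorem for independent observations now gives the joint
convergence for any finite set of such step densities and of functions $u$. By
\eqref{a1} and \eqref{a2} it extends to ${\cal P}$. Since $L(p)>0$ and
$\Ex L(p)=1$, Le Cam's first lemma gives mutual contiguity, and the sequence
$L_n(p)$ is uniformly integrable. Hence
$\Ex|L_n(p)-L_n(\tilde p)|\to\Ex|L(p)-L(\tilde p)|$. \qed

Thus two sequences with square integrable densities and maximal correlations
less than one can be told apart consistently from unordered samples {\it if
and only if their invariant laws differ}. The ``if'' part is the law of large
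numbers. For reversible sequences the class ${\cal P}$ cannot be enlarged.

\begin{theorem}
\label{T5}
Let a stationary Markov sequence be reversible with respect to $\mu$, and let
$\Qb^n$ be the law of $\UU_n$. Then $\dtv(\Qb^n,\Qb_1^n)\to1$ if and only if
the sequence has no transition density in ${\cal P}$.
\end{theorem}

{\bf Proof.} The ``only if'' part follows from Theorem \ref{T4}. Suppose that
there is no density in ${\cal P}$. If $1$ is an eigenvalue of $P$ on $H$, then
there is an invariant set with measure strictly between $0$ and $1$. The whole
sample lies in this set or in its complement, which gives a consistent test.

Otherwise the stationary sequence is ergodic. For $u$ in the range of $I-P$,
the identity \eqref{tel} and the martingale central limit theorem show that
$G_n(u)$ is asymptotically normal with variance
$$
\int\frac{1+s}{1-s}\,m_u(\dd s),
$$
where $m_u$ is the spectral measure of $u$ for the self-adjoint operator $P$.

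Let $\|P\|=1$. For each $\epsilon\in(0,1)$ there is a unit vector $u$ with
$m_u$ supported either in $[-1,-1+\epsilon]$ or in a compact subset of
$[1-\epsilon,1)$. Its limit variance is at most $\epsilon$ or at least
$1/\epsilon$, while under $\Qb_1^n$ it equals one.

Let $\|P\|<1$. Then $P$ is not a Hilbert--Schmidt operator. The limit
covariance $C$ is bounded with a bounded inverse, and $C-I=2P(I-P)^{-1}$ is
not Hilbert--Schmidt. So the limit Gaussian field is singular to $\gamma_1$.

In both cases we can find finitely many statistics $G_n(u)$ whose limit laws
under $\Qb^n$ and $\Qb_1^n$ are at a distance arbitrarily close to one. The
total variation distance is lower semicontinuous under weak convergence, and
the assertion follows. \qed

\section{Examples}

The first example concerns the model \eqref{ar} and the size of the loss of
information. The other two concern sequences with a common invariant law.

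\subsection{Example 1.}

Consider \eqref{ar} with standard Gaussian noise and $d=1$, under the
conditions ${\cal R}$, with the score $\dot\ell=\dot S(x)(y-S(x))$. Then
\begin{align*}
\II_\circ=\II\quad&\Longleftrightarrow\quad\dot S(X_0)\mbox{ is a.s. constant},\\
\II_\circ=0\quad&\Longleftrightarrow\quad\Ex\big(\dot S(X_0)\,\big|\,S(X_0)\big)=0 .
\end{align*}
Indeed, $\nu$ is equivalent to $\mu\otimes\mu$, so the rectangular increments
of any function in ${\cal M}$ vanish a.e. For $\dot\ell$ they equal
$(\dot S(x)-\dot S(x'))(y-y')$. Conversely, $y-S(x)\in{\cal M}$, as one sees
by truncating $u(y)=y$. This proves the first equivalence. Next, $\II_\circ=0$
means that $\int\dot S(x)\varphi'(y-S(x))\mu(\dd x)=0$ for almost all $y$.
After a Fourier transform this reads $\Ex\,\dot S(X_0)e^{itS(X_0)}=0$ for all
$t$, which proves the second.

The two time series simulated in \cite{KM16} have
$$
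S(\vartheta,x)=\frac{x^2}{1+\vartheta|x|},\quad\vartheta\in(2,5),
\qquad\mbox{and}\qquad
S(\vartheta,x)=x+\frac{3(\vartheta-x)}{1+(x-\vartheta)^2}.
$$
Both satisfy ${\cal R}$ and ${\cal R}'$. The first map is a contraction in $x$
with constant $1/2$, and its first two derivatives in $\vartheta$ are
$O(|x|)$. So the stationary solution has bounded moments and depends
continuously on $\vartheta$, and the Gaussian noise turns closeness of
trajectories into closeness in total variation. For the second series
$\vartheta$ is a shift parameter and the derivatives of $S$ are bounded. The
mean increment of $x^2$ tends to $-5$ as $|x|\to\infty$, so ergodicity follows
from Foster's criterion \cite{MT93}. The drift of this series vanishes at
infinity, and it is useful here that no rate of mixing is required.

In both series $\dot S$ is not constant. For large $|S|$ it is a non-zero
function of $S$. Hence $0<\II_\circ<\II$. No choice of moments, and no other
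use of the unordered sample, can replace the score step of \cite{KM16}.

For the linear model $S(\vartheta,x)=\vartheta x$, $|\vartheta|<1$, we have
$a(y)=\vartheta\left((1-\vartheta^2)y^2-1\right)$ and
$Pa=P^*a=\vartheta^2a$. By \eqref{expl},
$$
\II_\circ(\vartheta)=\frac{2\vartheta^2}{1-\vartheta^4},\qquad
\frac{\II_\circ(\vartheta)}{\II(\vartheta)}=\frac{2\vartheta^2}{1+\vartheta^2}.
$$
Locally, all the information in the order statistics is carried by
$\sum X_j^2$.

\subsection{Example 2.}

Let $X_j=\vartheta X_{j-1}+\sqrt{1-\vartheta^2}\,\varepsilon_j$,
$|\vartheta|<1$, with standard Gaussian noise. The invariant law is
${\cal N}(0,1)$. The Hermite polynomials are eigenfunctions of $P$ with the
eigenvalues $\vartheta^k$, so the transition density belongs to ${\cal P}$. By
Theorem \ref{T4} the limit experiment consists of the independent observations
$$
\zeta_k\sim{\cal N}\left(0,\frac{1+\vartheta^k}{1-\vartheta^k}\right),\qquad
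k=1,2,\ldots
$$
No estimator based on $\UU_n$ is consistent. After rescaling, the same is true
for the sign of $\vartheta$ in the linear model of Example 1.

For $\vartheta\geq1/3$ the variance of $\zeta_1$ is at least $2$, and so
$\Ex L(p)^2=\infty$. By Fatou's lemma $\Ex L_n(p)^2\to\infty$. Thus contiguity
could not be proved by bounding the second moment of the likelihood ratio
itself.

\subsection{Example 3.}

Let $\mu$ be the uniform law on the circle, and consider the random walk with
$$
p(x,y)=1+\cos\left(y-x-\frac\pi3\right).
$$
The functions $e^{\pm ix}$ have the eigenvalues $v=\frac12e^{\pm i\pi/3}$, and
the other non-constant harmonics have the eigenvalue zero. Since
$1-|v|^2=|1-v|^2=\frac34$, we have $C_p=I$. By Theorem \ref{T4},
$$
\dtv\left(\Qb_p^n,\Qb_1^n\right)\longrightarrow0 .
$$
Consecutive observations have maximal correlation $1/2$, but the set of points
visited by the walk is asymptotically an i.i.d. sample in total variation.

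\section{Discussion}

Theorem \ref{T1} applies to multi-step procedures. Consider a procedure which
uses an ordered learning interval of length $o(n)$ and is then updated at
$o(n)$ non-random times. Suppose that each update computes sums $\sum q(X_j)$
over intervals between updates, with functions $q$ chosen from the earlier
results. Its output is ${\cal U}_n$-measurable. So its risk obeys \eqref{lb},
and under the conditions of Theorem \ref{T2} the single step \eqref{os} is as
good as any number of such steps.

Theorems \ref{T1} and \ref{T4} describe two parts of one Gaussian experiment.
Suppose that the conditions ${\cal R}$ hold and that the density $p$ at the
point $\vartheta$ belongs to ${\cal P}$. Put $g=(I-P^*)^{-1}a$. Then
$\Delta_n^\circ=G_n(C_p^{-1}g)+o_P(1)$ and
$\II_\circ=\langle g,C_p^{-1}g^\TT\rangle$. Multiplying the two likelihood
ratios, we see that the point $\vartheta+h/\sqrt n$ corresponds in the limit
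to the Gaussian field with mean $h^\TT g$ and covariance $C_p$.

The contiguity in Theorem \ref{T4} extends to hidden Markov sequences. Suppose
that each $X_j$ is observed through the same memoryless noisy channel. The
unordered observations are then a randomization of $\UU_n$. If the hidden
density belongs to ${\cal P}$, they are mutually contiguous with an unordered
i.i.d. sample from their own marginal law. Hence two such hidden models with
the same marginal law cannot be told apart consistently without the order.

Two questions remain open. We have not found the analogue of Theorem \ref{T5}
for non-reversible sequences, where Example 3 shows that the effect of the
dependence can cancel. We have also not computed the information in the
unordered sample of a hidden Markov sequence or of a Markov sequence of higher
order.

\end{document}
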